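# Model Adaptation and Iterative Learning in Robust MPC: Together They Can Be Worse Than Either Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the average cost bound of the robust adaptive learning MPC of Petrenz, Köhler and Borrelli is sharp, and that learning itself can drive the closed loop up to it. For every horizon $N\ge2$ and every $r\in(0,1)$, we construct a plant on which the first iteration costs at most $r$ times the bound, while every sufficiently late iteration costs at least $1-r$ times the bound. If either adaptation or learning is switched off, every iteration costs at most $r$ times the bound. The plant consists of a rapidly sampled integrator with a constant disturbance and one uncertain stable mode. With an asymmetric tube, the result persists when the Lipschitz stage cost is replaced by the exact worst-case cost over the tube. We also give a modification with one extra number per sample and one extra sample. Under the original assumptions, its bound depends on the identified parameter set instead of the prior one. With the exact worst-case cost, no controller improves this bound by a constant factor on all plants.

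## I. INTRODUCTION

Model predictive control (MPC) can use the data of a repeated task in two ways. It can shrink the set of possible model parameters, and it can learn its terminal set and terminal cost. This paper studies how the two updates interact.

Robust adaptive MPC performs the first update and retains constraint satisfaction and finite-gain stability [2], [3]. For open-loop stable systems with soft state constraints, [4] also adapts the terminal cost to the parameter estimate and bounds the average cost.

Learning MPC performs the second update. Without uncertainty, its cost never increases from one iteration to the next [5]. It may stop at a suboptimal trajectory, as the example in [6] shows. For additive disturbances, [7] builds the terminal ingredients from predictions and obtains a nonincreasing cost bound for the certainty-equivalent system. Learned terminal sets are combined with the estimation of an unknown offset in [8], and with parameter estimation in a safety filter in [9].

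Petrenz, Köhler and Borrelli [1] combine both updates for general affine parametric uncertainty. Their robust adaptive learning MPC (RALMPC) is recursively feasible, and its average cost is at most the cost of the steady tube of the *prior* parameter set. This bound is the same in every iteration, whereas their simulations show improvement. One might therefore expect the bound to become loose once the model is identified and many iterations are stored.

We show that the opposite can happen. Our contributions are the following.

- For every $N\ge2$, late iterations of RALMPC can attain an arbitrarily large fraction of the bound, although the first iteration is nearly optimal. Adaptation alone and learning alone stay nearly optimal on the same plant (Theorem 2, Corollary 1). The example requires a small sampling time.
- For the stage cost of [1], we determine the limiting cost in the example up to a vanishing error. For a small realized disturbance, it equals the amount by which adaptation has *reduced* the steady tube cost. Under exact identification, this is the worst case over all plants, up to terms that vanish for small realized disturbances and long horizons (Proposition 2).
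- Repricing the stored samples replaces the prior parameter set in the bound by the identified one (Theorem 1). With the exact worst-case stage cost, the constant in this bound is optimal among all controllers (Corollary 2).

To our knowledge, no lower bound for RALMPC was known. The closest negative result is the example in [6], where learning stalls but cannot increase the cost. Our mechanism resembles disturbance-induced drift in classical adaptive control [10], but here the parameter estimate is exact and the terminal cost drifts. The repair uses an idea familiar from average-cost reinforcement learning, where the constant subtracted from the stage cost is updated online [11].

Section II states the problem and Section III describes the controllers. Section IV contains the upper bounds, Section V the lower bound, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $\mathbb B_p=[-1,1]^p$. For a compact polytope $\mathcal P=\{e: H_ie\le1\ \forall i\}$, we write $|e|_{\mathcal P}=\max_iH_ie$. This function is sublinear but need not be symmetric. A minimum over the empty set is $+\infty$.

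## II. PROBLEM STATEMENT

Each iteration $h=1,2,\dots$ runs the system

$$x_{t+1}=A_{\theta^*}x_t+B_{\theta^*}u_t+d_t,\qquad x_0=x_s,$$

subject to $(x_t,u_t)\in\mathcal Z$, where $\mathcal Z$ is a compact polytope with the origin in its interior.

**Assumption 1.** The disturbances lie in a compact polytope $\mathbb D$. The matrices satisfy $A_\theta x+B_\theta u=A_0x+B_0u+D(x,u)\theta$ with $D$ linear. The constant parameter $\theta^*\in\mathbb R^p$ lies in a known hypercube $\Theta_0$.

The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. The average cost of iteration $h$ is

$$\bar\ell^h=\limsup_{m\to\infty}\frac1m\sum_{t=0}^{m-1}\ell(x_t^h,u_t^h).$$

We ask how far the bound of [1] on $\bar\ell^h$ can be lowered when $h$ is large.

## III. ROBUST ADAPTIVE LEARNING MPC

This section recalls the scheme of [1] in a form that also covers our modification.

### A. Parameter sets and tubes

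The set-membership estimator [3, Alg. 1, Lemma 1] returns hypercubes $\Theta_t^h\ni\theta^*$. They start from $\Theta_0$ and are nested, both within and across iterations.

Fix a gain $K$ and a polytope $\mathcal P$, and let $A_{\mathrm{cl},\theta}=A_\theta+B_\theta K$. For $\Theta=\bar\theta+\eta\mathbb B_p$, define

$$w(x,v)=\max_{\vartheta\in\mathbb B_p}|D(x,Kx+v)\vartheta|_{\mathcal P},\qquad L_{\mathbb B}=\max_{e\in\mathcal P}w(e,0),\qquad \bar d=\max_{d\in\mathbb D}|d|_{\mathcal P},$$

$$\rho_{\bar\theta}=\max_{e\in\mathcal P}|A_{\mathrm{cl},\bar\theta}\,e|_{\mathcal P},\qquad \gamma(\Theta)=\rho_{\bar\theta}+\eta L_{\mathbb B}.$$

A pair $(x,s)$ with $s\ge0$ represents the tube $x+s\mathcal P$ with center $x$ and width $s$. Inclusion of tubes is written $(x,s)\preceq(x',s')$ and means $|x-x'|_{\mathcal P}\le s'-s$. Tubes are propagated by

$$\Phi_\Theta(x,s,v)=\big(A_{\mathrm{cl},\bar\theta}\,x+B_{\bar\theta}v,\ \ \gamma(\Theta)s+\bar d+\eta\, w(x,v)\big).$$

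We call $(x,s,v)$ *admissible* if $(\xi,K\xi+v)\in\mathcal Z$ for all $\xi\in x+s\mathcal P$. The following nestedness property is due to [3].

**Lemma 1.** If $\Theta\subseteq\Theta'$ and $(x,s)\preceq(x',s')$, then $\gamma(\Theta)\le\gamma(\Theta')$ and $\Phi_\Theta(x,s,v)\preceq\Phi_{\Theta'}(x',s',v)$.

*Proof.* We have $\|\bar\theta-\bar\theta'\|_\infty\le\eta'-\eta$. Hence $\rho_{\bar\theta}\le\rho_{\bar\theta'}+(\eta'-\eta)L_{\mathbb B}$, which gives the first claim. The difference $e$ of the two new centers satisfies $|e|_{\mathcal P}\le\rho_{\bar\theta}(s'-s)+(\eta'-\eta)w(x',v)$. The second new width exceeds the first by at least this amount, because $w(x,v)\le w(x',v)+L_{\mathbb B}(s'-s)$. ∎

Let $\gamma_0=\gamma(\Theta_0)$. The steady width for $\Theta$ is $s_\infty(\Theta)=\bar d/(1-\gamma(\Theta))$, and we put $S=s_\infty(\Theta_0)$. As in [1], an initial trajectory is given.

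**Assumption 2.** We have $\gamma_0<1$. There are admissible triples $(x_k^0,s_k^0,v_k^0)$, $k\ge0$, that start from $(x_0^0,s_0^0)=(x_s,0)$, evolve by $\Phi_{\Theta_0}$, and equal $(0,S,0)$ for all $k\ge\bar N$.

### B. Worst-case stage cost

We consider two tube costs:

$$\ell_{\max}(x,s,v)=\ell(x,Kx+v)+Ls,\tag{L}$$

$$\ell_{\max}(x,s,v)=\max_{\xi\in x+s\mathcal P}\ell(\xi,K\xi+v).\tag{W}$$

Cost (L) is that of [1]. Its constant must satisfy $\ell(x,Kx+v)\le\ell(x',Kx'+v)+L|x-x'|_{\mathcal P}$ whenever both state-input pairs lie in $\mathcal Z$. Cost (W) is the exact quantity that (L) overestimates.

Both costs are convex and at least $\ell(x,Kx+v)$, with equality at $s=0$. If $(x',s',v)$ is admissible and $(x,s)\preceq(x',s')$, then $(x,s,v)$ is admissible and costs no more. We write

$$f(s)=\ell_{\max}(0,s,0).$$

This function is linear for (L) and quadratic for (W). The bound of [1] is $f(S)$, denoted there by $\ell_{\mathrm{max,s}}$.

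### C. Terminal conditions and MPC scheme

A *sample* is a tuple $\zeta=(x,s,c,n)$ consisting of a tube, an accumulated cost $c$ and a step count $n$. For a reference width $\sigma$, its *price* is

$$J_\sigma(\zeta)=c-f(\sigma)\,n.$$

The initial sample set $\mathcal S^0$ consists of

$$\Big(x_k^0,\ s_k^0,\ \sum_{j=k}^{\bar N-1}\ell_{\max}(x_j^0,s_j^0,v_j^0),\ \bar N-k\Big),\qquad k=0,\dots,\bar N.$$

We also define the *anchors*

$$\alpha(s)=\big(0,\ s,\ \pi(s-S),\ 0\big),\qquad \pi=f'(S)/(1-\gamma_0).$$

Note that $\alpha(S)\in\mathcal S^0$. At time $t$ of iteration $h$, the controller uses a reference width $\sigma_t^h$. Let $\mathcal C_t^h$ be the closed convex hull of $\mathcal S^{h-1}\cup\{\alpha(\sigma_t^h)\}$. The terminal set and terminal cost are combined in the convex function

$$V_t^h(x,s)=\min\big\{J_{\sigma_t^h}(\zeta'):\ \zeta'\in\mathcal C_t^h,\ (x,s)\preceq(x',s')\big\}.\tag{1}$$

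The controller solves

$$\min\ \sum_{k=0}^{N-1}\ell_{\max}(x_k,s_k,v_k)+V_t^h(x_N,s_N)\tag{2}$$

over admissible triples that start from $(x_t^h,0)$ and evolve by $\Phi_{\Theta_t^h}$. It applies $u_t^h=Kx_t^h+v_0$. We call the minimizer a *plan*.

Let $(x',s',c',n')$ attain (1) at the end of a plan. The plan generates the samples

$$\Big(x_k,\ s_k,\ c'+\sum_{j=k}^{N-1}\ell_{\max}(x_j,s_j,v_j),\ n'+N-k\Big),\qquad k=0,\dots,N-1.$$

The set $\mathcal S^h$ is obtained from $\mathcal S^{h-1}$ by adding the samples generated at the times $t<T$. Here $T$ is a positive integer or $\infty$. The theory in [1] uses $T=\infty$, and implementations use finite $T$. The closure in the definition of $\mathcal C_t^h$ matters only for $T=\infty$, where it ensures that minimizers exist.

### D. Four controllers

- **RALMPC** uses $\sigma_t^h=S$. The anchor is then redundant and the prices are the costs-to-go of [1]. With cost (L), problem (2) is the problem solved there.
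- **Adaptation only** is RALMPC with $\mathcal S^h=\mathcal S^0$ for all $h$.
- **Learning only** is RALMPC with $\Theta_t^h=\Theta_0$ throughout.
- **Repriced RALMPC**, our modification, uses $\sigma_t^h=s_\infty(\Theta_t^h)$. For cost (L) and finite $T$, problem (2) remains a quadratic program, with one more variable.

## IV. THEORETICAL ANALYSIS

Throughout this section, Assumptions 1 and 2 hold. The first two statements apply to all four controllers and both costs. For RALMPC with cost (L), they correspond to [1, Prop. 1, Thm. 1].

**Proposition 1.** If $V_t^h(x,s)<\infty$, there is a $v$ such that $(x,s,v)$ is admissible and

$$\ell_{\max}(x,s,v)-f(\sigma_t^h)+V_t^h\big(\Phi_{\Theta_t^h}(x,s,v)\big)\le V_t^h(x,s).$$

*Proof.* See Appendix A.

**Theorem 1.** Problem (2) is always feasible, the constraints are satisfied, and

$$\bar\ell^h\le\lim_{t\to\infty}f(\sigma_t^h).$$

Thus RALMPC guarantees $\bar\ell^h\le f(S)$, and repriced RALMPC guarantees

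$$\bar\ell^h\le\lim_{t\to\infty}f\big(s_\infty(\Theta_t^h)\big).\tag{3}$$

*Proof.* See Appendix B.

Let $s_*=s_\infty(\{\theta^*\})$. Exact identification reduces the steady tube cost by

$$\Delta=f(S)-f(s_*).$$

**Proposition 2.** Consider RALMPC with cost (L), and let $\gamma=\gamma(\{\theta^*\})$. Suppose that $\Theta_t^h=\{\theta^*\}$ and $|d_t|_{\mathcal P}\le\omega\le\bar d$ for all large $t$ in iteration $h$. Then

$$\bar\ell^h\le\Delta+\frac{L(\omega+\gamma^N\bar d)}{1-\gamma}.$$

*Proof.* See Appendix B.

The term $\Delta$ vanishes neither with the realized disturbance nor with the horizon. The next section shows that it is attained.

## V. LOWER BOUND

Fix numbers

$$0\le\gamma<\gamma_0<1,\qquad 0<\omega\le\delta\le(1-\gamma_0)/24.\tag{4}$$

For a sampling time $\tau>0$, consider the plant with state $x=(z,y)$ given by

$$z_{t+1}=z_t+\tau(u_t+\omega_t),\qquad y_{t+1}=\theta y_t,\qquad \ell=z^2+y^2+u^2.\tag{5}$$

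The constraints are $|z|\le2$, $|y|\le2$ and $|u|\le1$. The controller knows that $|\omega_t|\le\delta$ and $|\theta|\le\eta_0:=\gamma_0-\gamma$. The true values are $\omega_t\equiv\omega$ and $\theta^*=0$. A constant disturbance is also used in the simulations of [1].

Choose

$$K=\big[-(1-\gamma)/\tau\ \ \ 0\big],\qquad \mathcal P=[-a\tau,\tau]\times[-\tau,\tau].$$

We study two designs.

- *Design L* has $a=1$ and cost (L) with $L=2(1-\gamma)+8\tau$. This constant is valid because $z^2$ and $y^2$ are 4-Lipschitz and $u^2$ is 2-Lipschitz on $\mathcal Z$.
- *Design W* has $a=3$ and cost (W), so that $f(s)=(9(1-\gamma)^2+10\tau^2)s^2$.

In both designs, $w(x,v)=|y|/\tau$, $L_{\mathbb B}=1$, $\bar d=\delta$, $\gamma(\Theta_0)=\gamma_0$ and $\gamma(\{0\})=\gamma$. Hence, for $\tau\le1/8$,

$$s_*=\frac{\delta}{1-\gamma}<S=\frac{\delta}{1-\gamma_0}\le\frac1{24},\qquad f(S)\le\frac18.$$

The initial state is $x_s=(1,\ \tau\gamma_0S/\eta_0)$. The initial trajectory applies the constant nominal input $-1/(\tau\bar N)\in[-3/4,-1/2]$ for $\bar N=\lfloor2/\tau\rfloor$ steps. It satisfies

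$$x_k^0=(1-k/\bar N,\ 0),\qquad s_k^0=S\qquad(1\le k\le\bar N).$$

Assumption 2 therefore holds for small $\tau$. The quadratic stability assumption of [1] holds as well, since $A_{\mathrm{cl},\theta}=\operatorname{diag}(\gamma,\theta)$. Because $y_0\ne0$ and $y$ is undisturbed, the estimator returns $\{0\}$ after the first step.

**Theorem 2.** There are $C,\varepsilon_0>0$, depending only on the numbers (4), with the following property. Let $N\ge2$ and

$$\varepsilon:=N\tau+\gamma^{N-1}/\tau\le\varepsilon_0.$$

Then the following hold for both designs and every $T$.

**(a)** Every controller that satisfies the constraints has $\bar\ell^h\ge\omega^2$.

**(b)** The bound $\bar\ell^h\le\omega^2+\tau^2(N+M)^2$ holds with $M=1$ for the first iteration of RALMPC and for every iteration of adaptation only. It holds with $M=1/(\delta\gamma_0^N)$ for every iteration of learning only.

**(c)** RALMPC satisfies

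$$\liminf_{h\to\infty}\ \inf_{0\le t<T}\ \ell(x_t^h,u_t^h)\ \ge\ \Delta+2\omega^2-C\varepsilon.$$

**(d)** In Design L, every iteration of RALMPC has $\bar\ell^h\le\Delta+2\omega^2+C\varepsilon$, and every iteration of repriced RALMPC has $\bar\ell^h\le2\omega^2+C\varepsilon$.

*Proof.* See Appendices C and D.

All error terms can be made small together. For $\gamma=0$, fix any $N\ge2$ and let $\tau\to0$. For $\gamma>0$, take $\tau=(\gamma\gamma_0)^{N/2}$ and let $N\to\infty$. Table I gives the resulting average costs.

*Table I. Design L with $T=\infty$, up to vanishing errors.*

| Controller | Average cost |
|---|---|
| Best possible | $\omega^2$ |
| Adaptation only or learning only, any iteration | $\omega^2$ |
| RALMPC, first iteration | $\omega^2$ |
| RALMPC, late iterations | $2\omega^2+2\delta\,\dfrac{\gamma_0-\gamma}{1-\gamma_0}$ |
| Repriced RALMPC, any iteration | at most $2\omega^2$ |

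The term $\Delta$ does not depend on $\omega$, so an arbitrarily small bias triggers the full loss if $\varepsilon$ is small enough. Part (c) bounds the cost at every time $t<T$, so it also applies to tasks of finite duration.

**Corollary 1.** Let $N\ge2$, $r\in(0,1)$ and $T=\infty$. For each design there is an instance on which RALMPC satisfies

$$\bar\ell^1\le r f(S)\qquad\text{and}\qquad\bar\ell^h\ge(1-r)f(S)\ \text{ for all large }h.$$

On this instance, adaptation only and learning only satisfy $\bar\ell^h\le rf(S)$ for all $h$.

*Proof.* Take $\gamma=0$ and $\omega=\delta=(1-\gamma_0)/24$. Then $S=1/24$, $f(S)\ge1/64$ and $\Delta\ge\gamma_0f(S)$. Choose $\gamma_0$ close to one, then $\tau$ small, and apply Theorem 2(b) and (c). ∎

**Corollary 2.** For cost (W) and any $r<1$, no controller that satisfies the constraints achieves $r$ times the bound (3) on all instances.

*Proof.* Take (5) with $a=1$, cost (W), $\gamma=0$ and $\omega=\delta$. The right side of (3) is $\delta^2(1+2\tau^2)$. Theorem 2(a), whose proof uses only the plant, gives $\bar\ell^h\ge\delta^2$. Let $\tau\to0$. ∎

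*Remark 1 (informal explanation).* RALMPC credits every stored step with $f(S)$. After adaptation, a step near the origin is charged only about $f(s_*)$. A new sample is therefore cheaper than the point at which its plan ends, and the controller aims at the newest samples. The disturbance keeps it slightly short of them, so the next samples lie slightly farther from the origin. This continues until the stage cost has used up the surplus $\Delta$.

The proof does not track this drift. It shows that prices are bounded below uniformly in $h$, and that a low stage cost at any stored time forces the terminal cost to drop.

## VI. CONCLUSION

For every horizon $N\ge2$, the average cost bound of RALMPC cannot be lowered by any constant factor, even after exact identification and arbitrarily many iterations. In our examples the deterioration needs both adaptation and learning, and an exact worst-case stage cost does not prevent it. Repricing the samples gives a bound in terms of the identified parameter set.

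The examples use fast sampling and a gain of order $1/\tau$. We do not claim that the effect occurs in the simulation of [1], and we do not bound the number of iterations it takes. We also do not show that repriced RALMPC improves monotonically. The order of the limiting cost for a fixed discrete-time plant as $\bar d\to0$ remains open.

## APPENDIX

### A. Proof of Proposition 1

By Lemma 1, the reference widths are nonincreasing and satisfy $s_\infty(\Theta_t^h)\le\sigma_t^h\le S$. Since $\alpha$ is affine, the sets $\mathcal C_t^h$ increase within and across iterations. Admissible triples form a compact set. By induction on $h$, the sets $\mathcal C_t^h$ are therefore bounded uniformly in $t$, with $0\le n\le\bar N+hN$.

Fix $(h,t)$ and drop these indices. Consider all $(\zeta,v,\zeta^+)$ with $\zeta,\zeta^+\in\mathcal C$ such that $(x,s,v)$ is admissible and

$$\Phi_\Theta(x,s,v)\preceq(x^+,s^+),\qquad \ell_{\max}(x,s,v)-f(\sigma)+J_\sigma(\zeta^+)\le J_\sigma(\zeta).\tag{6}$$

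These conditions define a compact convex set, so its projection onto $\zeta$ is compact and convex. We check that the projection contains all generators of $\mathcal C$.

For a stored sample other than $\alpha(S)$, take its recorded input. Let $\zeta^+$ be the next sample of its trajectory or plan, or the terminal point of the plan if $k=N-1$. The inclusion in (6) follows from Lemma 1, and the inequality holds with equality.

For $\alpha(s)$ with $s\in\{\sigma,S\}$, take $v=0$ and $\zeta^+=\alpha(s^+)$, where $s^+=\sigma+\gamma_0(s-\sigma)$. The inclusion holds because $\gamma(\Theta)\sigma+\bar d\le\sigma$ and $\gamma(\Theta)\le\gamma_0$. The inequality holds because

$$f(s)-f(\sigma)\le f'(S)(s-\sigma)=\pi(s-s^+).$$

Hence every $\zeta\in\mathcal C$ admits $v$ and $\zeta^+$ satisfying (6). Apply this to a point attaining $V(x,s)$. Lemma 1 and the monotonicity of $\ell_{\max}$ transfer (6) to the smaller tube $(x,s)$. ∎

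### B. Proofs of Theorem 1 and Proposition 2

We use the shifted candidate of [1], [3] and the telescoping argument of [12].

**Part 1: Feasibility.** At $t=0$, the inputs $v_k^0$ are feasible by Lemma 1. Given the plan at time $t$, append the input $v_N$ from Proposition 1. Since $\theta^*\in\Theta_t^h$, we have $(x_{t+1}^h,0)\preceq(x_1,s_1)$. By Lemma 1, the inputs $v_1,\dots,v_N$ generate at time $t+1$ tubes inside those of the shifted plan. They are therefore feasible. Admissibility of the first triple gives constraint satisfaction.

**Part 2: Cost.** Let $\mathcal J_t$ be the optimal value of (2), and put $b_t=(\bar N+hN)\big(f(\sigma_t^h)-f(\sigma_{t+1}^h)\big)$. Then $V_{t+1}^h\le V_t^h+b_t$, and the candidate gives

$$\mathcal J_{t+1}\le\mathcal J_t-\ell(x_t^h,u_t^h)+f(\sigma_t^h)+b_t.\tag{7}$$

For fixed $h$, the values $\mathcal J_t$ are bounded below and the $b_t$ are summable. Averaging (7) proves Theorem 1.

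**Part 3: Proposition 2.** For large $t$, the $k$-th candidate tube is narrower than the $(k+1)$-th planned tube by $\gamma^k\bar d$. Its center is displaced by $e=A_{\mathrm{cl},\theta^*}^kd_t$, with $|e|_{\mathcal P}\le\gamma^k\omega$. Its cost (L) is thus smaller by at least $L\gamma^k(\bar d-\omega)$. Subtracting these savings for $k<N$ in (7) gives

$$\bar\ell^h\le LS-L(\bar d-\omega)\frac{1-\gamma^N}{1-\gamma},$$

which implies the claim. ∎

### C. Structure of the plans in the example

From now on, $\varepsilon$ is sufficiently small, and $C$ denotes constants that depend only on (4). Closed-loop quantities carry the superscript $h$. The symbols $z_k$, $s_k$ and $u_k=Kx_k+v_k$ refer to a plan, so $z_{k+1}=z_k+\tau u_k$. Every plan has $y_k=0$ for $k\ge1$.

Call a plan *exceptional* if it is computed at $t=0$ with the set $\Theta_0$. It has $s_k=S$ for $k\ge1$ and $z_k\ge1-N\tau\ge1/2$. All other plans, and their times, are *regular*. Their widths are

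$$s_k=\delta\,\frac{1-\gamma^k}{1-\gamma},$$

with $\gamma_0$ in place of $\gamma$ for learning only.

At the regular times of an iteration, the function $U^h(z):=V_t^h((z,0),s_N)$ does not depend on $t$. A regular plan minimizes

$$\sum_{k=0}^{N-1}g(z_k,u_k,s_k)+U^h(z_N),$$

where $g$ is the tube cost at $y=0$, written in terms of the nominal input.

For $s\le S$, the admissible nominal inputs form an interval that contains $[-7/8,7/8]$ and lies in $[-1,1]$. On admissible triples, $g$ is 4-Lipschitz in $z$, the function $g-u^2$ is convex in $u$, and

$$g(z,0,s)\le z^2+f(s)+\tau.\tag{8}$$

**Lemma 2.** For all four controllers, $u_t^h\le-\omega$ at every regular time, and $u_t^h\to-\omega$. The positions converge to a limit $z_\infty^h$, and $\bar\ell^h=(z_\infty^h)^2+\omega^2$. The state constraints are inactive in every regular plan.

*Proof.* From position $z$, the first predicted position $\psi(z)$ is the unique minimizer of $(q-z)^2/\tau^2+G(q)$ subject to $|q-z|\le\tau$. Here $G$ is the convex optimal cost of the remaining steps, which depends on neither $z$ nor $t$.

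Suppose that $z<z'$ and $\psi(z)>\psi(z')$. Exchanging the two minimizers is feasible and lowers the sum of the two objectives by $2(z'-z)(\psi(z)-\psi(z'))/\tau^2>0$. This is impossible, so $\psi$ is nondecreasing.

Along the regular times, the bounded sequence $z_{t+1}^h=\psi(z_t^h)+\tau\omega$ is therefore monotone and converges. Hence $u_t^h\to-\omega$ and $\bar\ell^h=(z_\infty^h)^2+\omega^2$.

Theorem 1 gives $(z_\infty^h)^2\le1/8$, while the first regular position lies in $[1-\tau,1+2\tau]$. So the sequence is nonincreasing, which means $u_t^h\le-\omega$. All predicted positions are within $N\tau$ of $[-1/2,1+2\tau]$, which proves the last claim. ∎

**Lemma 3.** Every regular plan with $|u_0|<1$ satisfies

$$U^h(z)\ge U^h(z_N)-\frac{2u_0}{\tau}(z-z_N)-4N|z-z_N|\qquad\text{for all }z.\tag{9}$$

With $\nu=(1-\gamma)\omega/2$, every regular plan of RALMPC satisfies

$$u_k\le-\nu\quad(0\le k<N),\qquad u_{N-1}^2\ge\omega^2-C\varepsilon.\tag{10}$$

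*Proof.* For (9), we may assume $U^h(z)<\infty$. Add $\xi(z-z_N)/\tau$ to $u_0$, with $\xi>0$ small, and keep the other nominal inputs. All later positions move by $\xi(z-z_N)$. By convexity of $U^h$, the cost changes by at most

$$\xi\Big[\frac{2u_0}\tau(z-z_N)+4N|z-z_N|+U^h(z)-U^h(z_N)\Big]+O(\xi^2).$$

Optimality gives (9).

Since $u_0\le-\omega$ by Lemma 2, (10) follows once we show

$$u_k\le-(1-\gamma^k)\omega+\frac{2N\tau}{1-\gamma}\qquad(1\le k<N).$$

Suppose this fails for some $k$. Raise $u_0$ and lower $u_k$ by a small $\xi>0$. This is admissible and leaves $z_N$ unchanged. Apart from the effect of $u_k$ on stage $k$, the cost changes at a rate of at most $-2\omega+4N\tau<0$.

In Design L, the remaining rate is $-2u_k<2\omega-4N\tau$. The total is negative, which contradicts optimality.

In Design W, put $b=(1-\gamma)s_k=(1-\gamma^k)\delta>0$. Then

$$g(z,u,s_k)=\tau^2s_k^2+\max\big\{(z+\tau s_k)^2+(u-b)^2,\ (z-3\tau s_k)^2+(u+3b)^2\big\}.$$

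The second expression exceeds the first by $8b\,[u+b-\tau(z-\tau s_k)/(1-\gamma)]$. This is positive at $(z_k,u_k)$, because $u_k+b>2N\tau/(1-\gamma)$ and $z_k\le2$. Hence $g$ increases with $u$ near this point. The total rate is again negative, a contradiction. ∎

### D. Proof of Theorem 2

**Part 1: Claim (a).** Since $z_t$ is bounded,

$$\frac1m\sum_{t<m}u_t=\frac{z_m-z_0}{\tau m}-\omega\to-\omega.$$

Jensen's inequality gives the claim.

**Part 2: Lower bounds on prices.** In Parts 2–5, the reference width is $S$. Let $\varphi(z,s)$ be a finite convex function such that

$$\varphi(z,s)\le\varphi(z',s')\quad\text{whenever}\quad -a\tau(s'-s)\le z-z'\le\tau(s'-s).\tag{11}$$

Say that a sample *dominates* $\varphi$ if its price is at least $\varphi(z,s)$. If all samples in $\mathcal S^{h-1}$ dominate $\varphi$, then $V_t^h\ge\varphi$, by convexity and (11). By backward induction, the samples of a plan of iteration $h$ then also dominate $\varphi$, provided that

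$$\varphi(z_k,s_k)-\varphi(z_{k+1},s_{k+1})\le z_k^2+u_k^2-\tfrac18\qquad(0\le k<N).\tag{12}$$

Here we used $f(S)\le1/8$.

Along the initial trajectory $|u|\ge1/2$, so $u^2-1/8\ge|u|/4$. Every initial sample therefore satisfies

$$J_S(\zeta)\ge z/(4\tau)\ge0.\tag{13}$$

**Part 3: Claim (b).** Take $\varphi(z,s)=|z|/(4\tau)-M(S-s)$. It satisfies (11) because $M\ge1\ge a/4$, and the initial samples dominate it by (13). These are the only samples used by adaptation only and by the first iteration of RALMPC.

For learning only, we check (12). In a regular plan, $M(s_{k+1}-s_k)=M\delta\gamma_0^k\ge1$, so the left side is at most $|u_k|/4-1$. In an exceptional plan, it is at most $|u_k|/4\le u_k^2+1/64$, and $z_k^2\ge1/4$. Thus (12) holds in both cases.

In all cases of (b), we obtain $U^h(z)\ge|z|/(4\tau)-MS$. Moreover $U^h(0)\le0$, by the sample $\alpha(S)$. For large $t$, Lemma 2 gives $|u_0|\le1/20$. With $4N\tau\le1/40$, inequality (9) at $z=0$ yields

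$$0\ge\frac{|z_N|}{\tau}\Big(\frac14-\frac1{10}-\frac1{40}\Big)-MS.$$

So $|z_N|\le8\tau MS\le\tau M$, and hence $|z_t^h|\le\tau(N+M)$. Lemma 2 proves (b).

**Part 4: The terminal costs of RALMPC converge.** For any $\kappa\ge1/(\tau\nu)$, take

$$\varphi(z,s)=-\kappa\big(z+a\tau(S-s)\big),$$

which satisfies (11). The initial samples have $z\ge0$, $s\le S$ and nonnegative price, so they dominate $\varphi$.

RALMPC has only one exceptional plan, in the first iteration. Its terminal price is nonnegative and its stage costs exceed $f(S)$. Its samples therefore dominate $\varphi$ for the same reason.

In a regular plan, (10) shows that the left side of (12) is

$$\kappa\tau u_k-\kappa a\tau(s_{k+1}-s_k)\le-1.$$

By induction, all samples of all iterations dominate $\varphi$. Taking $\kappa=1/(\tau\nu)$, and then letting $\kappa\to\infty$, we obtain

$$\text{all prices are at least }-C/\tau,\qquad U^h(z)=\infty\ \text{ for }z<-\beta,\tag{14}$$

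where $\beta=a\tau(S-s_N)$.

For each $z\in[0,3/4]$, the convex hull of $\mathcal S^0$ contains a point with center $(z,0)$, width $S$ and price at most $C/\tau$. Call it the *wide point at $z$*. The wide point at $0$ also contains the tubes $((z,0),s_N)$ with $-\beta\le z\le0$.

Thus the convex functions $U^h$ are bounded on $[-\beta,3/4]$ uniformly in $h$. They are nonincreasing in $h$, so they converge pointwise. Finite convex functions that converge pointwise to a finite limit on an open interval converge uniformly on its compact subsets [13, Thm. 10.8]. Hence, with $I=[-\beta+\tau\nu,\ 1/2]$,

$$e_h:=\sup_{z\in I}\big(U^h(z)-U^{h+1}(z)\big)\to0.\tag{15}$$

**Part 5: Claim (c).** Let $h\ge2$ and $t<T$. The plan at this time is regular and is stored. Put $\hat z=z_{N-1}$. We show that

$$\hat z^2\ge\Delta+\omega^2-C\varepsilon-e_h.\tag{16}$$

If $\hat z>1/2$, this holds because $\Delta+\omega^2<1/4$. Otherwise $\hat z\in I$, since (10) and (14) give $\hat z\ge z_N+\tau\nu\ge-\beta+\tau\nu$.

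The input $u_{N-1}$ minimizes $F(u)=g(\hat z,u,s_{N-1})+U^h(\hat z+\tau u)$ over an interval containing $0$. As $F-u^2$ is convex, $F(u_{N-1})\le F(0)-u_{N-1}^2$. The sample with index $N-1\ge1$ has center $(\hat z,0)$ and price $\hat J=F(u_{N-1})-f(S)$. By (8), (10) and $s_{N-1}\le s_*$,

$$\hat J\le U^h(\hat z)+\hat z^2-\Delta-\omega^2+C\varepsilon.\tag{17}$$

This sample is narrower than a terminal tube by $s_N-s_{N-1}=\delta\gamma^{N-1}$. We mix it with the wide point at $\max\{\hat z,0\}$, giving the latter the weight

$$\mu=\frac{\delta\gamma^{N-1}}{\min\{S-s_*,\ \nu/a\}}\le1.$$

The width $s'$ of the mixture satisfies $s'-s_N=\mu(S-s_{N-1})-\delta\gamma^{N-1}$. There are two cases.

- If $\hat z\ge0$, the mixture has center $(\hat z,0)$, and $s'\ge s_N$.
- If $\hat z<0$, it has center $((1-\mu)\hat z,0)$, and $\hat z\in I$ gives

$$|(\mu\hat z,0)|_{\mathcal P}=\frac{\mu|\hat z|}{a\tau}\le\mu\Big(S-s_N-\frac\nu a\Big)\le s'-s_N.$$

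In both cases, the mixture contains the tube $((\hat z,0),s_N)$. It is available in iteration $h+1$. Using (14), we obtain

$$U^{h+1}(\hat z)\le(1-\mu)\hat J+\mu C/\tau\le\hat J+2\mu C/\tau.$$

Since $\mu/\tau=O(\varepsilon)$, this inequality together with (15) and (17) proves (16).

Finally, $|z_t^h-\hat z|\le N\tau$ and $u_t^h\le-\omega$. Therefore

$$\ell(x_t^h,u_t^h)\ge\Delta+2\omega^2-C\varepsilon-e_h\qquad\text{for all }t<T.$$

Letting $h\to\infty$ proves (c).

**Part 6: Claim (d).** Let $\sigma=S$ for RALMPC and $\sigma=s_*$ for repriced RALMPC. Take a plan at a large time $t$ and apply Proposition 1 to its terminal tube. The successor tube has width $\gamma s_N+\delta\ge s_N$, and $V_t^h$ is nondecreasing in the width. Hence there is a $u$ with $|u|\le1$ such that

$$z_N^2+u^2+L(s_N-\sigma)+U^h(z_N+\tau u)\le U^h(z_N).$$

By (9), $U^h(z_N+\tau u)\ge U^h(z_N)-2u_0u-4N\tau$. Since $2u_0u-u^2\le u_0^2$, it follows that

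$$z_N^2\le L(\sigma-s_N)+u_0^2+4N\tau.$$

Now use $s_N=(1-\gamma^N)s_*$, $|z_t^h-z_N|\le N\tau$ and Lemma 2. Letting $t\to\infty$ gives

$$\bar\ell^h\le L(\sigma-s_*)+2\omega^2+C\varepsilon.$$

The two values of $\sigma$ give the two bounds in (d). ∎
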